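# Log-Free Exact Recovery for Robust Tensor Completion by Reflective Convolution Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflective convolution nuclear norm minimization (RCNNM), introduced by Zhou, Zhang, Qin and Huang, restores a tensor with $N$ entries from incomplete and grossly corrupted samples by penalizing the nuclear norm of a matrix of $K$ reflected shifts. Their recovery theorem loses a factor $\log^2N$ in the admissible rank and needs a small rate of corruptions with random signs. We show that its hypotheses are in fact incompatible for large $N$, and we prove a new theorem for the same program. Let $p$ be the sampling rate and $\gamma$ the corruption rate. Put $\delta=1-2\gamma$ for arbitrary corruption signs and $\delta=1-\gamma$ for random signs. If the kernel sides are at most the cube roots of the tensor sides, every incoherent tensor of lifted rank $r\le c\,\delta^2pK/\log(2\min\{\kappa,N\})$ is recovered exactly with high probability. Here $\kappa$ is a local condition number of the lifted column space. It is bounded for sums of separated cosines, so no logarithm remains, and a fixed kernel and sampling rate suffice for arbitrarily large tensors. At any fixed positive corruption rate, a converse shows that the order $\delta^2pK$ cannot be improved by any choice of the regularization parameter. Under dense noise, the mean absolute error is of the order of the noise level divided by $\delta$.

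**Keywords:** tensor completion; convolutional low-rankness; reflective boundary condition; exact recovery

## 1. Introduction

Low rank makes it possible to restore data from measurements that are both incomplete and unreliable. Nuclear norm minimization completes an incoherent matrix from randomly sampled entries [2], and an added $\ell_1$ penalty removes a constant fraction of gross errors [3, 4, 5]. For an $N\times K$ matrix with $K\le N$, rank $r$ and coherence $\mu$, a sampling rate $p\gtrsim\mu r\log N/K$ suffices in the absence of errors [6]; see also [7] for square matrices. The logarithm is unavoidable in that problem, because every row must be sampled.

Lifting-based models apply the nuclear norm to a matrix of translated copies of a tensor. Now $N$ is the number of tensor entries and $K$ is the size of a convolution kernel. For multilevel Hankel liftings, Chen and Chi [8] proved exact completion when $pK\gtrsim\mu r\log^4N$, and robust recovery when $pN\gtrsim\mu^2(N/K)^2r^2\log^3N$. Cai, Choi, Li and Yin [9] obtained a bound with two logarithms for uncorrupted patch liftings, assuming that the patches are comparable in size to the image. Liu and Zhang [10] treated circular liftings under arbitrary masks that omit a small fraction of the entries. Image restoration, however, uses a small kernel on a large tensor with many missing entries. None of these results covers fixed $K$ and fixed $p<1$ as $N$ grows.

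Zhou, Zhang, Qin and Huang [1] replaced circular shifts by reflected shifts and called the resulting robust program RCNNM. Their main result [1, Theorem 4.1] assumes random corruption signs and a sufficiently small corruption rate $\gamma$. With $q=p(1-\gamma)$, it admits ranks of order
$$
\frac{\chi_{\mathbb T}\,q^2K}{\mu_b\,p\log^2N},
$$
where $\chi_{\mathbb T}$ is an angle parameter and $\mu_b\ge1$. A corner entry of the tensor occurs only boundedly many times in the lifted matrix. We show that, under their sampling condition, this forces $\chi_{\mathbb T}=O(1/K)$, so that no positive rank is admitted once $N$ is large. The program itself behaves much better than this.

Our contributions are the following.

- We prove exact recovery for RCNNM without any angle condition. The regularization parameter depends only on $p$ and the dimensions. Every $\gamma<1/2$ is allowed for arbitrary signs, and every $\gamma<1$ for random signs.
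- We replace $\log^2N$ by $\log(2\min\{\kappa,N\})$, where $\kappa$ is a local condition number. This is at most one logarithm for every tensor, and a constant for separated cosines. To our knowledge, it is the first random-sampling guarantee for a convolutional or Hankel lifting whose admissible rank is proportional to $pK$ uniformly in $N$.
- We prove a converse that matches the rank bound up to a constant, including its dependence on $\gamma$ near the breakdown point. We also give an explicit stability bound.

The breakdown points $1$ and $1/2$ are known in other models, from dense error correction [4] and Gaussian matrix sensing [12], respectively. The proof in [1] uses the golfing scheme [11]. We instead use the standard symmetrization and contraction inequalities, and then decompose a sparse random sign tensor by clipping and averaging it over nested strips. Alternating truncation with a linear step recalls the algorithm of Lyubarskii and Vershynin [13], and moving discrepancies through nested boxes recalls the matching argument of Ajtai, Komlós and Tusnády [14]. The main estimate, Lemma B.2, shows that the covariance of what survives clipping decays faster than any geometric sequence.

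Section 2 collects notation and standard inequalities. Section 3 recalls the model, Section 4 states the guarantees, and Section 5 concludes. The proofs are in the appendices.

## 2. Notation and Preliminaries

### 2.1 Notation

We follow the conventions of [1]. Tensors are indexed by $\mathbb I=\prod_{a=1}^d\{1,\dots,m_a\}$ and kernel offsets by $\mathbb K=\prod_{a=1}^d\{0,\dots,k_a-1\}$, where $1\le k_a\le m_a$. We put $N=|\mathbb I|$ and $K=|\mathbb K|$. Tensors are identified with vectors in $\mathbb R^N$, and auxiliary tensors are written in lowercase.

The basis tensor at $u$ is $\mathcal E_u$, and $\mathscr P_Q$ is the coordinate projection onto $Q\subseteq\mathbb I$. We abbreviate $\|x\|_Q=\|\mathscr P_Qx\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For matrices and operators, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. The letter $C$ denotes a constant that depends only on $d$ and may change between occurrences.

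### 2.2 Preliminaries

Let $\mathbf X_0=\mathbf U\mathbf\Sigma\mathbf V^{\mathsf T}$ be a compact SVD, with $\mathbf P_U=\mathbf U\mathbf U^{\mathsf T}$ and $\mathbf P_V=\mathbf V\mathbf V^{\mathsf T}$. The tangent space $\mathbb T$ is the kernel of the projection $\mathscr P_{\mathbb T^\perp}(\mathbf Z)=(\mathbf I-\mathbf P_U)\mathbf Z(\mathbf I-\mathbf P_V)$. The subdifferential of the nuclear norm [2] gives
$$
\|\mathbf X_0+\mathbf Z\|_*\ge\|\mathbf X_0\|_*+\langle\mathbf U\mathbf V^{\mathsf T},\mathbf Z\rangle+\|\mathscr P_{\mathbb T^\perp}\mathbf Z\|_*.\tag{1}
$$

We use four probabilistic inequalities. The first three can be found in [15].

**Bernstein.** If $Y$ is a sum of independent centered variables bounded by $B$, with total variance at most $v$, then $\mathbb P(|Y|>t)\le2\exp\big(-t^2/(2v+2Bt/3)\big)$.

**Efron–Stein.** A function $F$ of independent variables satisfies $\operatorname{Var}F\le\mathbb E\sum_v\operatorname{Var}_vF$. Here $\operatorname{Var}_v$ is the variance in the $v$th variable with the others fixed.

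**Symmetrization and contraction.** Let $g_u:\mathbb R\to\mathbb R$ be independent random $1$-Lipschitz functions with $g_u(0)=0$. Let $\epsilon_u$ be independent Rademacher signs, and let $h$ range over a bounded set. Then
$$
\mathbb E\sup_h\sum_u\big(\mathbb Eg_u(h_u)-g_u(h_u)\big)\le2\,\mathbb E\sup_h\sum_u\epsilon_ug_u(h_u).
$$
For fixed $g_u$ and a fixed index set $\Omega$,
$$
\mathbb E_\epsilon\sup_h\sum_{u\in\Omega}\epsilon_ug_u(h_u)\le\mathbb E_\epsilon\sup_h\sum_{u\in\Omega}\epsilon_uh_u.
$$

**Talagrand's inequality** (Klein and Rio [16, Theorem 1.1]). Let $\Phi=\sup_h\sum_uY_{u,h}$, with $h$ in a countable set. Suppose that the families $(Y_{u,h})_h$ are independent, that $\mathbb EY_{u,h}=0$ and $|Y_{u,h}|\le B$, and that $\sum_u\mathbb EY_{u,h}^2\le v$ for every $h$. Then
$$
\mathbb P(\Phi\ge\mathbb E\Phi+t)\le\exp\Big(-\frac{t^2}{2v+4B\,\mathbb E\Phi+3Bt}\Big).\tag{2}
$$

## 3. Reflective Convolution Nuclear Norm Minimization

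The lifting and the programs in this section are those of [1].

### 3.1 Reflective Lifting

Let $\phi_a(j)=j$ for $1\le j\le m_a$ and $\phi_a(j)=2m_a-j$ for $m_a<j\le2m_a-1$. Write $\phi=(\phi_1,\dots,\phi_d)$. The reflective lifting is
$$
[\mathscr A(\mathcal X)]_{i,t}=\mathcal X_{\phi(i+t)},\qquad i\in\mathbb I,\quad t\in\mathbb K.
$$
Each $\phi_a$ is $1$-Lipschitz and at most two-to-one. The zero–one matrix $\mathbf A_u=\mathscr A(\mathcal E_u)$ therefore has at most $2^d$ ones in each row and each column. Its total number of ones $d_u$ satisfies
$$
d_u\le2^dK,\qquad\sum_ud_u=NK,\qquad[\mathscr A^*\mathscr A(\mathcal X)]_u=d_u\mathcal X_u.\tag{3}
$$

### 3.2 RCNNM Model

We observe $\mathcal M=\mathcal L_0+\mathcal S_0$ on a set $\Omega\subseteq\mathbb I$. The clean tensor $\mathcal L_0\ne0$ is fixed, and the corruption $\mathcal S_0$ has support $\Gamma\subseteq\Omega$. Put $\Lambda=\Omega\setminus\Gamma$. RCNNM is the program
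$$
\min_{\mathcal L,\mathcal S}\ \|\mathscr A(\mathcal L)\|_*+\lambda\|\mathcal S\|_1
\quad\text{s.t.}\quad\mathscr P_\Omega(\mathcal L+\mathcal S-\mathcal M)=0,\quad\mathscr P_{\Omega^c}\mathcal S=0.\tag{4}
$$
Its feasible points are $(\mathcal L_0+h,\ \mathcal S_0-\mathscr P_\Omega h)$, with objective value
$$
f(h)=\|\mathscr A(\mathcal L_0+h)\|_*+\lambda\|\mathcal S_0-\mathscr P_\Omega h\|_1.
$$

The data may also contain dense noise, so that $\mathcal M=\mathcal L_0+\mathcal S_0+\mathcal N$ with $\|\mathcal N\|_\Omega\le\varepsilon$. The noise-tolerant program then replaces the first constraint of (4) by $\|\mathcal L+\mathcal S-\mathcal M\|_\Omega\le\varepsilon$.

## 4. Recovery Guarantees

Independently for each entry, the entry is observed with probability $p$ and, if observed, corrupted with probability $\gamma$. We consider two models for the corruption values.

- **Model A (arbitrary signs).** Here $\gamma<1/2$, and the values of $\mathcal S_0$ may depend on $\mathcal L_0$, $\Omega$ and $\Gamma$ in any way. We set $\delta=1-2\gamma$.
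- **Model R (random signs).** Here $\gamma<1$. Given $(\Omega,\Gamma)$, the signs are independent Rademacher variables, and the magnitudes are arbitrary. We set $\delta=1-\gamma$.

Model R contains the model of [1]. In it, $\delta^2p=q^2/p$.

### 4.1 Geometric Conditions

Let $\mathbf X_0=\mathscr A(\mathcal L_0)=\mathbf U\mathbf\Sigma\mathbf V^{\mathsf T}$ have singular values $\sigma_1\ge\dots\ge\sigma_r>0$. We first explain why the conditions of [1] must be replaced. They involve $\ell_{NK}=\log(e(N+K))$, the space $\mathbb V=\{h:\mathscr A(h)\in\mathbb T\}$ of dimension $s$, and
$$
\mu_{\mathbb V}=\frac Ns\max_u\|\mathscr P_{\mathbb V}\mathcal E_u\|_F^2,\qquad
\chi_{\mathbb T}=\frac1{\max_ud_u}\ \inf_{0\ne h\in\mathbb V^\perp}\frac{\|\mathscr P_{\mathbb T^\perp}\mathscr A(h)\|_F^2}{\|h\|_F^2}.
$$
Among the hypotheses of [1, Theorem 4.1] are
$$
qN\ge C_s\mu_{\mathbb V}s\,\ell_{NK}^2,\qquad1\le r\le c'\frac{\chi_{\mathbb T}q^2K}{\mu_bp\,\ell_{NK}^2},\tag{5}
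$$
with constants $C_s,c'>0$ and a parameter $\mu_b\ge1$.

**Proposition 4.1 (Corner obstruction).** *If $\ell_{NK}^2>\max\{2/C_s,\,2^{d+1}c'\}$, then no tensor satisfies (5).*

The proof is in Appendix C.1. Our conditions use four other quantities. The first two are the usual coherence and a joint coherence:
$$
\mu=\max\Big\{\frac Nr\max_i\|\mathbf U^{\mathsf T}\mathbf e_i\|_2^2,\ \frac Kr\max_t\|\mathbf V^{\mathsf T}\mathbf e_t\|_2^2\Big\},\qquad
\nu=\frac N{rK}\|\mathscr A^*(\mathbf U\mathbf V^{\mathsf T})\|_\infty^2.
$$
We have $\mu\ge1$. By (3), $\nu$ is at most $4^d$ times the joint coherence $(NK/r)\|\mathbf U\mathbf V^{\mathsf T}\|_\infty^2$ of robust PCA [3]. In particular, $\nu\le4^d\mu^2r$.

The third quantity depends only on the dimensions:
$$
\Theta=\prod_{a=1}^d\Big(1+\frac{k_a^3}{m_a}\Big).
$$
It is at most $2^d$ when $k_a^3\le m_a$ for all $a$. A mode of bounded length, such as color, contributes a bounded factor.

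For the fourth, put $b_a=\max\{1,\lfloor(k_a+2)/4\rfloor\}$, so that $b_a\le k_a\le5b_a$. Cut $\{1,\dots,m_a\}$ into $\lfloor m_a/b_a\rfloor$ consecutive intervals of length $b_a$, letting the last one absorb the remainder. Products of these intervals are called *cells*. Let $\mathbb U\subseteq\mathbb R^N$ be the column space of $\mathbf X_0$. The *local condition number* $\kappa$ is the smallest number at least $1$ such that
$$
\|h\|_Q^2\le\kappa\|h\|_{Q'}^2\qquad\text{for all }h\in\mathbb U\text{ and all cells }Q,Q'.\tag{6}
$$
We set $\kappa=\infty$ if there is no such number, or if some $k_a=1$. Our theorem allows this value. The singular values of $\mathbf X_0$ play no role in $\kappa$.

The natural signals for a reflective lifting are the *cosine tensors*
$$
[\mathcal L_0]_u=\sum_lc_l\prod_{a=1}^d\cos\big(\omega_{l,a}(u_a-m_a)\big)=\sum_{\omega\in F}\hat c_\omega e^{\mathrm i\langle\omega,u-m\rangle}.\tag{7}
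$$
In the second form, the frequencies are distinct modulo $2\pi$ and all $\hat c_\omega\ne0$. Let $\vartheta$ be the condition number of the Gram matrix of these exponentials on the box $\prod_a\{0,\dots,b_a-1\}$. This is a quarter-kernel version of the Gram matrix used in [8].

**Proposition 4.2 (Cosine tensors).** *If all $k_a\ge2$ and $\vartheta<\infty$, then the tensor (7) has $r=|F|$, $\mu\le5^d\vartheta$ and $\kappa\le2^d\vartheta$.*

The proof is in Appendix C.2. For example, suppose that in each mode $a$ the distinct frequency coordinates are at least $4\pi/b_a$ apart modulo $2\pi$. By the Montgomery–Vaughan inequality [17], the eigenvalues of the one-dimensional Gram matrix then lie in $[b_a/2,3b_a/2]$. The full Gram matrix is a principal submatrix of the Kronecker product of these matrices, so $\vartheta\le3^d$.

### 4.2 Exact Recovery

Put $N_{\rm eff}=\delta^2p\,\Theta N/K^2$.

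**Theorem 4.3 (Exact recovery).** *For every $d$ and every $A\ge1$ there are constants $c_\lambda,c_r>0$, depending only on $d$ and $A$, with the following property. In Model A or Model R, let*
$$
\lambda=c_\lambda\frac K{\sqrt{\Theta\,pN}},
$$
*and suppose that*
$$
\Theta\max\{\mu,\nu\}\,r\le c_r\delta^2pK,\tag{8}
$$
$$
\mu r\log\big(2\min\{\kappa,N\}\big)\le c_r\delta^2pK.\tag{9}
$$
*Then, with probability at least $1-(2N_{\rm eff})^{-A}$,*
$$
f(h)-f(0)\ge\frac14\|\mathscr P_{\mathbb T^\perp}\mathscr A(h)\|_*+\frac{\lambda\delta p}4\|h\|_1\qquad\text{for all }h.\tag{10}
$$
*In particular, $(\mathcal L_0,\mathcal S_0)$ is the unique minimizer of (4).*

Under (8) we have $N_{\rm eff}\ge\max\{N/K^3,\ \delta^2pN^{1/3}\}$. The failure probability is therefore polynomially small in $N$ when $K\le N^{0.3}$, say, and also whenever $p$ and $\gamma$ are fixed.

When $\mu$, $\nu$ and $\Theta$ are bounded, the theorem admits $r\asymp\delta^2pK/\log N$ with no further assumption. When $\kappa$ is bounded as well, the only requirement is
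$$
r\le c\,\delta^2pK,\tag{11}
$$
in which $N$ does not appear. For separated cosines with arbitrary amplitudes and bounded $\Theta$, the bound $\nu\le4^d\mu^2r$ shows that $r^2\le c\,\delta^2pK$ always suffices.

Appendix A contains the deterministic part of the proof, and Appendix B contains the probabilistic part.

### 4.3 Necessity of the Rank Condition

Define
$$
r_*=\frac NK\cdot\frac{\|\mathbf X_0\|_*^2}{\|\mathcal L_0\|_1^2}.
$$

**Theorem 4.4 (Converse).** *Every nonzero tensor satisfies*
$$
\frac{\sigma_r}{\sigma_1}\cdot\frac r\Theta\le r_*\le\nu r.\tag{12}
$$
*Let $\gamma>0$. Consider Model R, or Model A with $\operatorname{sgn}\mathcal S_0=-\operatorname{sgn}\mathcal L_0$ on $\Gamma\cap\operatorname{supp}\mathcal L_0$. If*
$$
r_*>\frac{2^{d+3}}\gamma\,\delta^2pK,
$$
*then, with probability at least $1-4/(\gamma pN)-\mu r/(\delta^2pN)$, there is no $\lambda>0$ for which $(\mathcal L_0,\mathcal S_0)$ minimizes (4).*

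The proof is in Appendix C.3. Suppose that $\gamma$ is bounded away from zero and $N$ is large. Then (11) is the recovery threshold, up to a constant, for every tensor with bounded $\mu$, $\nu$, $\kappa$, $\Theta$ and $\sigma_1/\sigma_r$. The next example shows that such tensors exist with rank proportional to $K$. It also shows that the factor $\nu$ in (8) is needed.

**Example 4.5.** Let $d=1$, and let $n\equiv1\pmod4$ be a prime with $4n\mid K$ and $n\mid N$. Assume $N\ge K^3$, and take $[\mathcal L_0]_u=x(u-N)$ with $x$ even and $n$-periodic. This is a cosine tensor with $\vartheta=1$, so $\mu\le5$, $\kappa\le2$ and $\Theta\le2$.

The exponentials are orthogonal on both $\mathbb I$ and $\mathbb K$, so the singular values are $|\hat c_\omega|\sqrt{NK}$. If all $|\hat c_\omega|$ equal $\hat c$, then $\mathbf U\mathbf V^{\mathsf T}=\mathbf X_0/(\hat c\sqrt{NK})$. By (3),
$$
\nu r\le4\|\mathcal L_0\|_\infty^2/\hat c^2,\qquad r_*=\big(rN\hat c/\|\mathcal L_0\|_1\big)^2.
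$$

- If $x$ is the Legendre symbol modulo $n$, the Gauss sum gives $\hat c=n^{-1/2}$ and $r=n-1$. Hence $r_*=n$ and $\nu r\le4n$. The threshold is $r\asymp\delta^2pK$.
- If $x$ is the indicator of $n\mathbb Z$, the Dirac comb familiar from uncertainty principles [18], then $\hat c=1/n$ and $r=n$. Hence $r_*=n^2$ and $\nu r\le4n^2$. The threshold is $r^2\asymp\delta^2pK$.

**Remark 4.6.** Condition (9) cannot be deleted. Take $d=2$, $k_1=2$, $m_2=k_2^3$ and an even $m_1\ge8$. Let $[\mathcal L_0]_u=\cos(\pi(u_1-m_1)/2)$. Then $\mathbf X_0$ is the Kronecker product of an all-ones matrix and an $m_1\times2$ matrix whose columns have disjoint supports of size $m_1/2$. Thus $r=2$, $\mu=1$, $\nu\le32$, $\Theta\le4$ and $\kappa=\infty$.

For $p=1/2$ and $\gamma=0$, condition (8) holds once $k_2$ is a large constant. As $m_1\to\infty$, however, some nonzero slice $\{u_1=j\}$ is entirely unobserved with probability tending to one. Setting that slice to zero strictly lowers the nuclear norm.

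### 4.4 Stability under Dense Noise

**Corollary 4.7 (Stable recovery).** *On the event (10), every minimizer $(\widehat{\mathcal L},\widehat{\mathcal S})$ of the noise-tolerant program satisfies*
$$
\|\widehat{\mathcal L}-\mathcal L_0\|_1\le\frac{8\sqrt{|\Omega|}\,\varepsilon}{\delta p},\qquad
\|\widehat{\mathcal S}-\mathcal S_0\|_1\le\frac{10\sqrt{|\Omega|}\,\varepsilon}{\delta p}.
$$

The proof is in Appendix C.4. When $|\Omega|\le2pN$, the mean absolute error $\|\widehat{\mathcal L}-\mathcal L_0\|_1/N$ is at most $16/\delta$ times the per-entry noise level $\varepsilon/\sqrt{|\Omega|}$.

## 5. Conclusion

For small kernels and incoherent, locally well-conditioned tensors, RCNNM recovers lifted ranks up to a constant multiple of $\delta^2pK$, however large the tensor is. This order is optimal for the program at a fixed positive corruption rate. Without local conditioning, one logarithm suffices.

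We have not optimized the constants, and we do not claim that the dependence on $\Theta$ or $\kappa$ is sharp. In particular, (8) implies $K\le\sqrt N$, so kernels comparable in size to the tensor are not covered.

## Appendix A. Multiscale Geometry and Deterministic Recovery

In Appendices A and B we assume (8) and (9), with $c_\lambda\le1$ and $c_r\le4^{-d}c_\lambda^2$. Constants $C$ do not depend on $c_\lambda$ or $c_r$. Put
$$
\Xi=\frac{\Theta N}{K^2}=\prod_a\Big(k_a+\frac{m_a}{k_a^2}\Big)\ge\max\{K,N^{1/3}\}.
$$
Then $\lambda=c_\lambda/\sqrt{p\Xi}$ and $N_{\rm eff}=\delta^2p\,\Xi$.

Condition (8) gives $K\ge\delta^2pK\ge\Theta\ge\max\{1,K^3/N\}$. Hence
$$
pK\ge1,\qquad K^2\le N,\qquad\delta^2p\ge1/N,\qquad1\le N_{\rm eff}\le N.\tag{A.1}
$$
It also gives $\max\{\mu,\nu\}rK/N\le c_r\delta^2p/\Xi$, and therefore
$$
\sqrt{\max\{\mu,\nu\}\,rK/N}\le2^{-d}\lambda\delta p\le1.\tag{A.2}
$$

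### A.1 A Deterministic Recovery Criterion

Define a norm and its dual by
$$
\|h\|_\#=\lambda^{-1}\|\mathscr P_{\mathbb T^\perp}\mathscr A(h)\|_*+\delta p\|h\|_1,\qquad\|x\|_\circ=\sup_{\|h\|_\#\le1}\langle x,h\rangle.
$$
For $y\in\mathbb R$, let
$$
g_u(y)=\begin{cases}
|y|,&u\in\Lambda,\\
-|y|,&u\in\Gamma\text{ in Model A},\\
-\operatorname{sgn}([\mathcal S_0]_u)\,y,&u\in\Gamma\text{ in Model R},\\
0,&u\notin\Omega.
\end{cases}
$$
In both models these functions are independent and $1$-Lipschitz, with $\mathbb Eg_u(y)=\delta p|y|$ and $\mathbb Eg_u(y)^2=py^2$. Set
$$
\Phi=\sup_{\|h\|_\#\le1}\sum_u\big(\delta p|h_u|-g_u(h_u)\big).
$$

**Lemma A.1 (Recovery criterion).** *If $\Phi\le1/4$, then (10) holds.*

*Proof.* Entry by entry, we have $\|\mathcal S_0-\mathscr P_\Omega h\|_1-\|\mathcal S_0\|_1\ge\sum_ug_u(h_u)$. This sum is at least $\delta p\|h\|_1-\|h\|_\#/4$. By (A.2), $\|\mathscr A^*(\mathbf U\mathbf V^{\mathsf T})\|_\infty\le\lambda\delta p/2$. Now (1) yields
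$$
f(h)-f(0)\ge\lambda\Big(\|h\|_\#-\frac14\|h\|_\#-\frac{\delta p}2\|h\|_1\Big)\ge\frac\lambda4\|h\|_\#.\qquad\blacksquare
$$

**Lemma A.2 (Dual-norm bounds).** *Every tensor satisfies $\|x\|_\circ\le\|x\|_\infty/(\delta p)$. If $\mathbf W\mathbf V=0$, then*
$$
\|\mathscr A^*\mathbf W\|_\circ\le\lambda\big(\|\mathbf W\|_2+\|\mathbf U^{\mathsf T}\mathbf W\|_F\big).
$$

*Proof.* The first bound is $\ell_1$–$\ell_\infty$ duality. For the second, $(\mathbf I-\mathbf P_U)\mathbf W$ lies in $\mathbb T^\perp$, so its image under $\mathscr A^*$ has dual norm at most $\lambda\|\mathbf W\|_2$.

Each column of $\mathbf A_u$ has at most $2^d$ ones. Hence $\|\mathbf U^{\mathsf T}\mathbf A_u\|_F\le2^d\sqrt{\mu rK/N}\le\lambda\delta p$ by (A.2), and
$$
\big|[\mathscr A^*(\mathbf P_U\mathbf W)]_u\big|=|\langle\mathbf U^{\mathsf T}\mathbf A_u,\mathbf U^{\mathsf T}\mathbf W\rangle|\le\lambda\delta p\|\mathbf U^{\mathsf T}\mathbf W\|_F.
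$$
Apply the first bound to this part. ∎

### A.2 Spreading Local Tensors over Lifted Rows

Order the modes so that $m_1/k_1$ is the largest of the ratios $m_a/k_a$. For a cell $Q$, let $Q^+$ be the union of $Q$ and the next cell along mode $1$. If there is no next cell, or if $k_1=1$, let $Q^+=Q$.

If $Q$ has lower corner $(l_1,\dots,l_d)$, define
$$
I_Q=\mathbb I\cap\prod_a\{l_a-b_a+1,\dots,l_a\},\qquad w_Q=|I_Q|.
$$
The sets $I_Q$ are pairwise disjoint. A cell has side at most $2b_a-1$. Moreover, $3b_a-2\le k_a$ always holds, and $4b_1-2\le k_1$ when $k_1\ge2$. It follows that
$$
Q^+\subseteq i+\mathbb K\qquad\text{for all }i\in I_Q.\tag{A.3}
$$

In mode $a$, the first interval contributes a factor $1$ to $w_Q$, and every other interval contributes $b_a$. Hence
$$
\sum_Q\frac1{w_Q}\le\prod_a\Big(1+\frac{m_a}{b_a^2}\Big)\le C\Xi,\qquad
\sum_Q\frac{K^2}{w_Q^2}\le\prod_ak_a^2\Big(1+\frac{m_a}{b_a^3}\Big)\le CK\Xi\le C\Xi^2.\tag{A.4}
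$$

A *local family* $\psi=(\psi_Q)$ consists of one tensor for each cell, with $\psi_Q$ supported in $Q^+$. We extend these tensors by zero outside $\mathbb I$. The *spread* of $\psi$ is the $N\times K$ matrix with entries
$$
[\mathscr W(\psi)]_{i,t}=\psi_Q(i+t)/w_Q\qquad(i\in I_Q),
$$
all other rows being zero. By (A.3),
$$
\mathscr A^*\mathscr W(\psi)=\sum_Q\psi_Q,\qquad\|\mathscr W(\psi)\|_F^2=\sum_Q\|\psi_Q\|_F^2/w_Q.\tag{A.5}
$$

The convolutional structure turns orthogonality to the column space into orthogonality to the row space.

**Lemma A.3 (Local annihilation).** *If $\kappa<\infty$ and $\psi_Q\perp\mathbb U$ for every $Q$, then $\mathscr W(\psi)\mathbf V=0$.*

*Proof.* Fix $i\in I_Q$ and let $\xi=(\psi_Q(i+t))_{t\in\mathbb K}$. For $i'\in Q$, the offset $t'=i'-i$ belongs to $\mathbb K$ by (A.3). Therefore
$$
[\mathbf X_0\xi]_{i'}=\sum_{t\in\mathbb K}\psi_Q(i+t)[\mathcal L_0]_{\phi(i+t+t')}=\sum_{v\in\mathbb I}\psi_Q(v)[\mathbf X_0]_{v,t'}=0.
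$$
Thus $\mathbf X_0\xi\in\mathbb U$ vanishes on a cell. By (6) it vanishes everywhere, so $\mathbf V^{\mathsf T}\xi=0$. ∎

### A.3 Averaging over Nested Strips

Put $\bar\kappa=\min\{\kappa,N\}$, $n_0=1$, and $n_j=\lceil\bar\kappa\rceil16^j$ for $j\ge1$. Let $J\ge0$ be the largest index with $n_J\le\lfloor m_1/b_1\rfloor$. If $J\ge1$, then $\bar\kappa<N$, so $\kappa=\bar\kappa$ is finite. By the choice of mode $1$ and (A.1),
$$
2\bar\kappa16^{J+1}\ge n_{J+1}>\lfloor m_1/b_1\rfloor\ge\tfrac12(N/K)^{1/d}\ge\tfrac12N^{1/(2d)}.\tag{A.6}
$$

For $0\le j\le J$, divide each line of cells along mode $1$ into consecutive groups of $n_j$ cells, letting the last group absorb the remainder. We call these groups *strips of level $j$*. Each has between $n_j$ and $2n_j-1$ cells. Since $n_{j-1}$ divides $n_j$, each strip of level $j\ge1$ is a union of strips of level $j-1$.

Define
$$
\mathscr R_0x=\mathscr A^*\big(\mathscr W((\mathscr P_Qx)_Q)\,\mathbf P_V\big).
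$$
For $1\le j\le J$, let $\mathscr R_j$ be the orthogonal projection onto $\bigoplus_\Delta\mathscr P_\Delta\mathbb U$, where $\Delta$ runs over the strips of level $j$. Finally, set
$$
\ell=44^d\mu r/K,\qquad D=22^{d/2}.
$$

**Lemma A.4 (Size of the averaging operators).** *For $0\le j\le J$, the rows and columns of $\mathscr R_j$ have Euclidean norm at most $4^{-j}\sqrt\ell$, and its entries have absolute value at most $16^{-j}\ell$. Moreover, $\|\mathscr R_0\|_2\le D$, and $\mathscr R_0(u,v)=0$ unless $|u_a-v_a|<k_a$ for all $a$.*

*Proof.* The operator $\mathscr R_0\mathscr P_Q$ is the average over $i\in I_Q$ of a composition of three maps:

1. the coordinate embedding $x\mapsto((\mathscr P_Qx)_{i+t})_{t\in\mathbb K}$;
2. multiplication by $\mathbf P_V$;
3. the map $\xi\mapsto\sum_t\xi_t\mathcal E_{\phi(i+t)}$.

The last map adds disjoint groups of at most $2^d$ coordinates. The entries and squared row norms of $\mathbf P_V$ are at most $\mu r/K$. Hence $\mathscr R_0\mathscr P_Q$ has norm at most $2^{d/2}$. Its entries and squared column norms are at most $2^d\mu r/K$, and its squared row norms are at most $4^d\mu r/K$.

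A nonzero entry $(u,v)$ requires $u=\phi(i+t')$ and $v=\phi(i+t)$ for some $t,t'\in\mathbb K$. This implies $|u_a-v_a|<k_a\le5b_a$. Each $u$ is therefore reached from at most $11^d$ cells. Summing over these cells gives the row bound, and the Cauchy–Schwarz inequality gives $\|\mathscr R_0\|_2^2\le22^d$.

Now let $j\ge1$, and let $u$ lie in a strip $\Delta$ of level $j$. There are at most $5^dN/K$ cells in total. For $h\in\mathbb U$, (6) gives
$$
h_u^2\le\frac{\mu r}N\|h\|_F^2\le\frac{\mu r}N\cdot\frac{5^dN}K\cdot\frac\kappa{n_j}\|h\|_\Delta^2\le16^{-j}\ell\,\|h\|_\Delta^2.
$$
So the diagonal entries of the projection $\mathscr R_j$ are at most $16^{-j}\ell$. The remaining bounds follow. ∎

**Lemma A.5 (Cost of averaging).** *For each $0\le j\le J$ there is a linear map from tensors $x$ to local families $\psi$ such that $\mathbf W=\mathscr W(\psi)$ satisfies*
$$
\|x-\mathscr R_jx\|_\circ\le\lambda\big(\|\mathbf W\|_2+\|\mathbf U^{\mathsf T}\mathbf W\|_F\big).\tag{A.7}
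$$
*If $\Delta$ is the strip of level $j$ containing $Q$, then $\psi_Q$ depends only on $\mathscr P_\Delta x$. Moreover,*
$$
\|\psi_Q\|_F\le5n_j\|x\|_\Delta,\qquad\sum_Q\|\psi_Q\|_F^2\le50n_j^3\|x\|_F^2.\tag{A.8}
$$

*Proof.* For $j=0$, take $\psi_Q=\mathscr P_Qx$. By (A.5), $x-\mathscr R_0x=\mathscr A^*(\mathbf W(\mathbf I-\mathbf P_V))$, so Lemma A.2 gives (A.7). The other claims are immediate.

For $j\ge1$, let $\Delta$ consist of the consecutive cells $Q_1,\dots,Q_n$, where $n<2n_j$. Put $y=\mathscr P_\Delta(x-\mathscr R_jx)$. Then $y\perp\mathbb U$ and $\|y\|_F\le\|x\|_\Delta$.

By (6), restriction to any cell is injective on $\mathbb U$. For $1\le l<n$, there is therefore a unique $h_l\in\mathbb U$ such that $\theta_l=\mathscr P_{Q_{l+1}}h_l$ satisfies
$$
\langle\theta_l,h\rangle=\langle\mathscr P_{Q_1\cup\dots\cup Q_l}y,\ h\rangle\qquad\text{for all }h\in\mathbb U.
$$
The same identity holds for $l=0$ and $l=n$ with $\theta_0=\theta_n=0$. Taking $h=h_l$ gives
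$$
\|\theta_l\|_F^2\le\|y\|_F\|h_l\|_\Delta\le\|y\|_F\sqrt{\kappa n}\,\|\theta_l\|_F.
$$

Define $\psi_{Q_l}=\mathscr P_{Q_l}y+\theta_{l-1}-\theta_l$. This tensor is supported in $Q_l^+$ and is orthogonal to $\mathbb U$. Since $\kappa\le n_j$, its norm is at most $3\sqrt{\kappa n}\,\|y\|_F\le5n_j\|x\|_\Delta$. Summing the squares gives the second bound in (A.8).

The tensors $\psi_{Q_l}$ sum to $y$. Hence $x-\mathscr R_jx=\mathscr A^*\mathbf W$ by (A.5), and $\mathbf W\mathbf V=0$ by Lemma A.3. Lemma A.2 gives (A.7). ∎

## Appendix B. Proof of the Exact Recovery Theorem

Let $z$ have independent entries, equal to $1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. Symmetrization, followed by contraction conditional on $(g_u)$, gives
$$
\mathbb E\Phi\le2\,\mathbb E\|z\|_\circ.\tag{B.1}
$$
We bound the right side and then apply (2).

### B.1 Spectral Norm of a Random Spread

**Lemma B.1 (Random spread).** *Let $\psi$ be a random local family. Assume the following for some $\sigma,\omega\ge0$ and $n\ge1$.*

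1. *For all deterministic tensors $\xi_Q$, $\ \mathbb E\big(\sum_Q\langle\xi_Q,\psi_Q\rangle\big)^2\le\sigma^2\sum_Q\|\xi_Q\|_F^2$.*
2. *For every $Q$, $\ \mathbb E\|\psi_Q\|_F^4\le\omega^4K^2$.*
3. *For every $Q$, there are at most $n$ cells $Q'$ for which $\psi_Q$ and $\psi_{Q'}$ are dependent.*

*Then $\mathbf W=\mathscr W(\psi)$ satisfies*
$$
\mathbb E\|\mathbf W\|_2^2+\mathbb E\|\mathbf U^{\mathsf T}\mathbf W\|_F^2\le C(\sigma^2+\sqrt n\,\omega^2)\,\Xi.
$$

*Proof.* For a unit vector $\xi\in\mathbb R^K$ and $i\in I_Q$, the first assumption gives $\mathbb E[\mathbf W\xi]_i^2\le\sigma^2/w_Q^2$. Summing over $i$ and using (A.4), we get $\|\mathbb E\mathbf W^{\mathsf T}\mathbf W\|_2\le C\sigma^2\Xi$.

Write $\mathbf W^{\mathsf T}\mathbf W=\sum_Q\mathbf Y_Q$, where $\mathbf Y_Q\succeq0$ is the contribution of the rows in $I_Q$. Then $\|\mathbf Y_Q\|_F\le\operatorname{Tr}\mathbf Y_Q=\|\psi_Q\|_F^2/w_Q$. Independent pairs contribute nothing to the variance, so
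$$
\mathbb E\|\mathbf W^{\mathsf T}\mathbf W-\mathbb E\mathbf W^{\mathsf T}\mathbf W\|_F^2\le n\sum_Q\mathbb E\|\mathbf Y_Q\|_F^2\le n\omega^4\sum_Q\frac{K^2}{w_Q^2}\le Cn\omega^4\Xi^2.
$$
These two estimates bound $\mathbb E\|\mathbf W\|_2^2$.

Applying the first assumption to each entry of $\mathbf U^{\mathsf T}\mathbf W$ gives
$$
\mathbb E\|\mathbf U^{\mathsf T}\mathbf W\|_F^2\le\sigma^2K\sum_Q\sum_{i\in I_Q}\frac{\|\mathbf U^{\mathsf T}\mathbf e_i\|_2^2}{w_Q^2}\le\sigma^2\frac{\mu rK}N\sum_Q\frac1{w_Q}.
$$
This is at most $C\sigma^2\Xi$ by (A.2) and (A.4). ∎

### B.2 Iterated Clipping

A union bound over the entries of $\mathscr R_0z$ would cost a factor $\log N$. We instead clip $\mathscr R_0z$ and pass the rare excess to the next level. Set
$$
\tau=\frac{\delta p}{256},\qquad\tau_j=2^{-j}\tau,\qquad\rho=\frac{\tau^2}{p\ell}.
$$
By (9),
$$
\rho\ge C_0\log(2\bar\kappa),\qquad C_0=\frac1{2^{16}\,44^d\,c_r}.\tag{B.2}
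$$
We take $c_r$ small enough that $C_0\log2\ge256D^2$. Then $\rho\ge256D^2$ and $C_0\ge160$. Since $\tau\le p$, we also have $\ell/\tau\le1/\rho$.

Let $s_j:\mathbb R\to\mathbb R$ be the odd function with derivative
$$
s_j'(y)=\min\{1,\ (|y|-\tau_j)_+/\tau_j\}.
$$
It is $1$-Lipschitz, vanishes on $[-\tau_j,\tau_j]$, and satisfies $|y-s_j(y)|\le2\tau_j$. Its derivative is $\tau_j^{-1}$-Lipschitz. Applying $s_j$ entrywise, define
$$
x_0=z,\qquad y_j=\mathscr R_jx_j,\qquad x_{j+1}=s_j(y_j)\qquad(0\le j\le J).
$$
Put $\eta_0=1$, and
$$
\eta_j=128D^2e^{-\rho/10}\,2^{-j(j-1)}\le1\qquad(j\ge1).
$$

**Lemma B.2 (Covariance decay).** *For $0\le j\le J+1$ and every deterministic tensor $\xi$,*
$$
\mathbb E\langle\xi,x_j\rangle^2\le p\,\eta_j\|\xi\|_F^2.
$$

*Proof.* **Step 1: finite differences.** Fix $z$ and $\zeta\in\{-1,0,1\}$. Let $z^{v,\zeta}$ be $z$ with its entry at $v$ replaced by $\zeta$. Let $\mathbf M_j=\mathbf M_j^\zeta$ be the $N\times N$ matrix whose column $v$ is $x_j(z^{v,\zeta})-x_j(z)$, and put $\mathbf H_j=\mathscr R_j\mathbf M_j$. Then $\mathbf M_0$ is diagonal with $\|\mathbf M_0\|_2\le2$, and
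$$
\mathbf M_{j+1}(u,v)=s_j\big(y_j(u)+\mathbf H_j(u,v)\big)-s_j\big(y_j(u)\big).\tag{B.3}
$$

By Lemma A.4, the columns of $\mathbf H_0$ have norm at most $2\sqrt\ell$, and its entries are at most $2\ell$ in absolute value. The maps $s_j$, and $\mathscr R_j$ for $j\ge1$, are contractions. So the columns of $\mathbf M_j$ and $\mathbf H_j$ have norm at most $2\sqrt\ell$ for $j\ge1$. Combining this with the row bound of Lemma A.4, we obtain for all $j$
$$
|\mathbf H_j(u,v)|\le2\ell\,4^{-j}\le\tau_j/2,\qquad\sum_v\mathbf H_j(u,v)^2\le16^{-j}\ell\,\|\mathbf M_j\|_2^2.\tag{B.4}
$$

Taylor's formula in (B.3) gives
$$
\mathbf M_{j+1}=\operatorname{diag}(s_j'(y_j))\,\mathbf H_j+\mathbf E_j,\qquad|\mathbf E_j(u,v)|\le\frac{\mathbf H_j(u,v)^2}{2\tau_j}.
$$
The spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. Hence
$$
\|\mathbf E_j\|_2\le\frac{4^{-j}\sqrt\ell\,\|\mathbf M_j\|_2\cdot2\sqrt\ell}{2\tau_j}\le\frac{2^{-j}}\rho\|\mathbf M_j\|_2.
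$$
Thus $\|\mathbf M_{j+1}\|_2\le(\|\mathscr R_j\|_2+2^{-j}/\rho)\|\mathbf M_j\|_2$. It follows that
$$
\|\mathbf M_j^\zeta\|_2\le2De^{2/\rho}\le4D\qquad\text{for all }j,\ z,\ \zeta.\tag{B.5}
$$

Let $B_j=\{u:|y_j(u)|>\tau_j/2\}$. This set depends on $z$ but not on $\zeta$. By (B.3) and (B.4), the rows of $\mathbf M_{j+1}^\zeta$ outside $B_j$ vanish.

**Step 2: variance.** The function $F(z)=\langle\xi,x_{j+1}(z)\rangle$ is odd, so $\mathbb EF=0$. Also,
$$
\operatorname{Var}_vF\le\frac p2\sum_{\zeta=\pm1}\big(F(z^{v,\zeta})-F(z^{v,0})\big)^2.
$$
Summing over $v$ and using Step 1,
$$
\sum_v\operatorname{Var}_vF\le\frac p2\sum_{\zeta=\pm1}\big\|(\mathbf M_{j+1}^\zeta-\mathbf M_{j+1}^0)^{\mathsf T}\xi\big\|_F^2\le64D^2p\sum_{u\in B_j}\xi_u^2.
$$
Put $\pi_j=\max_u\mathbb P(u\in B_j)$. The Efron–Stein inequality gives
$$
\mathbb E\langle\xi,x_{j+1}\rangle^2\le64D^2\pi_j\,p\,\|\xi\|_F^2.\tag{B.6}
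$$

**Step 3: induction.** The claim is clear for $j=0$. Each $y_0(u)$ is a sum of independent centered terms bounded by $\ell$, with total variance at most $p\ell$. Since $\tau\le p$, Bernstein's inequality gives
$$
\pi_0\le2\exp\Big(-\frac{\tau^2/4}{2p\ell+\ell\tau/3}\Big)\le2e^{-\rho/10}.
$$
With (B.6), this proves the claim for $j=1$.

Suppose that the claim holds for some $j\ge1$. Applying it to a row of $\mathscr R_j$ gives $\mathbb Ey_j(u)^2\le p\eta_j16^{-j}\ell$. Chebyshev's inequality then gives $\pi_j\le4\eta_j4^{-j}/\rho$. Since $\rho\ge256D^2$, we get $64D^2\pi_j\le4^{-j}\eta_j=\eta_{j+1}$. Now (B.6) completes the induction. ∎

### B.3 The Expected Dual Norm

**Lemma B.3 (Expected dual norm).** *We have*
$$
\mathbb E\|z\|_\circ\le Cc_\lambda+\frac1{64}+C(2\bar\kappa)^{2d-C_0/20}.
$$

*Proof.* Telescoping gives
$$
z=\sum_{j=0}^J(x_j-\mathscr R_jx_j)+\sum_{j=0}^J(y_j-x_{j+1})+x_{J+1}.
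$$
We bound the three parts in turn.

**Averaging costs.** Let $\Delta$ be a strip of level $j$. Let $\Delta^\sharp\subseteq\mathbb I$ be its enlargement by $k_a$ on both sides in each mode $a$. Then $|\Delta^\sharp|\le Cn_jK$. The strips of level $j$ form a product grid with sides at least $k_a/5$, so $\Delta^\sharp$ meets at most $C$ enlarged strips of that level.

By Lemma A.4, $\mathscr P_\Delta x_1$ depends only on $\mathscr P_{\Delta^\sharp}z$ and has norm at most $D\|z\|_{\Delta^\sharp}$. The projections $\mathscr R_1,\dots,\mathscr R_{j-1}$ commute with $\mathscr P_\Delta$, because the strips are nested. Hence $\mathscr P_\Delta x_j$ also depends only on $\mathscr P_{\Delta^\sharp}z$, and $\|x_j\|_\Delta\le D\|z\|_{\Delta^\sharp}$. Both statements are trivial for $j=0$.

The variable $\|z\|_{\Delta^\sharp}^2$ is binomial with mean at most $Cn_jpK$, and $pK\ge1$. Its third moment is therefore at most $C(n_jpK)^3$. By the Cauchy–Schwarz inequality and Lemma B.2,
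$$
\mathbb E\|x_j\|_\Delta^4\le\big(\mathbb E\|x_j\|_\Delta^2\big)^{1/2}\big(\mathbb E\|x_j\|_\Delta^6\big)^{1/2}\le C\eta_j^{1/2}(n_jpK)^2.
$$

Let $\psi$ be the local family that Lemma A.5 assigns to $x_j$. By (A.8), Lemma B.2 and the preceding observations, it satisfies the assumptions of Lemma B.1 with
$$
\sigma^2=50n_j^3\,p\,\eta_j,\qquad\omega^2=Cn_j^3\,p\,\eta_j^{1/4},\qquad n=Cn_j.
$$
Thus (A.7) gives
$$
\mathbb E\|x_j-\mathscr R_jx_j\|_\circ\le C\lambda\sqrt{p\Xi}\;n_j^2\eta_j^{1/8}=Cc_\lambda n_j^2\eta_j^{1/8}.
$$
Since $C_0\ge160$, (B.2) implies
$$
\sum_{j=0}^Jn_j^2\eta_j^{1/8}\le1+C(2\bar\kappa)^2e^{-\rho/80}\sum_{j\ge1}256^j\,2^{-j(j-1)/8}\le C.
$$

**Clipped parts.** Their sum has entries at most $\sum_j2\tau_j\le4\tau=\delta p/64$ in absolute value. By Lemma A.2, its dual norm is at most $1/64$.

**Remainder.** By Lemmas A.2 and B.2 and by (A.1),
$$
\mathbb E\|x_{J+1}\|_\circ\le\frac{\sqrt{Np\,\eta_{J+1}}}{\delta p}\le N\sqrt{\eta_{J+1}}.
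$$
By (A.6), $N\le C(2\bar\kappa)^{2d}16^{2dJ}$. The remainder therefore contributes at most
$$
C(2\bar\kappa)^{2d}e^{-\rho/20}\,16^{2dJ}\,2^{-J(J+1)/2}\le C(2\bar\kappa)^{2d-C_0/20}.\qquad\blacksquare
$$

### B.4 Completion of the High-Probability Recovery Proof

**Lemma B.4 (Coordinate bound).** *The number $\alpha=\max_u\|\mathcal E_u\|_\circ$ satisfies*
$$
\frac\alpha\delta\le\frac{C(c_\lambda+1/C_0)}{\log(2N_{\rm eff})}.
$$

*Proof.* Apply Lemma A.5 to $x=\mathcal E_u$ at a level $j\le J$. By (A.5) and (A.8), $\|\mathbf W\|_F^2\le50n_j^3$. By Lemma A.4, $\|\mathscr R_j\mathcal E_u\|_\infty\le16^{-j}\ell$. Since $\lambda/\delta=c_\lambda N_{\rm eff}^{-1/2}$ and $\ell/(\delta^2p)\le1/\rho$, we obtain
$$
\frac\alpha\delta\le15c_\lambda n_j^{3/2}N_{\rm eff}^{-1/2}+\frac1{16^j\rho}.
$$

Choose the largest $j\le J$ with $n_j\le N_{\rm eff}^{1/(6d)}$. The index $j=0$ qualifies. The first term is then at most $15c_\lambda N_{\rm eff}^{-1/4}\le Cc_\lambda/\log(2N_{\rm eff})$.

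We also have $n_{j+1}>\frac12N_{\rm eff}^{1/(6d)}$. For $j<J$ this follows from maximality, and for $j=J$ it follows from (A.6) and $N_{\rm eff}\le N$. Hence
$$
\log(2N_{\rm eff})\le C\big(\log(2\bar\kappa)+j+1\big)\le C\,16^j\log(2\bar\kappa)\le C\,16^j\rho/C_0.
$$
This bounds the second term. ∎

*Proof of Theorem 4.3.* Choose $c_\lambda$ small, and then choose $c_r$ small so that $C_0$ is large. Both choices depend only on $d$ and $A$. By (B.1) and Lemmas B.3 and B.4, we can arrange that
$$
\mathbb E\Phi\le\frac18,\qquad\frac\delta\alpha\ge256A\log(2N_{\rm eff}).
$$

If $\|h\|_\#\le1$, then $\|h\|_\infty\le\alpha$ and $\|h\|_1\le1/(\delta p)$. The centered summands defining $\Phi$ are thus bounded by $B=2\alpha$, and their total variance is at most $p\|h\|_F^2\le\alpha/\delta$. By continuity, the supremum may be taken over a countable dense set.

Apply (2) with $t=1/8$. The denominator is at most $2\alpha/\delta+\alpha+3\alpha/4\le4\alpha/\delta$. Therefore
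$$
\mathbb P(\Phi>1/4)\le\exp\Big(-\frac\delta{256\alpha}\Big)\le(2N_{\rm eff})^{-A}.
$$
Lemma A.1 now gives (10). In Model A, $\Phi$ depends only on $(\Omega,\Gamma)$, so the conclusion holds for all corruption values simultaneously. ∎

## Appendix C. Reflection-Specific Bounds, Necessity and Stability

### C.1 The Corner Obstruction

*Proof of Proposition 4.1.* Let $o=(1,\dots,1)$. The equation $\phi_a(i_a+t_a)=1$ forces $(i_a,t_a)=(1,0)$ or $(m_a,m_a-1)$. Hence $d_o\le2^d$.

Suppose that (5) holds. Its first inequality gives $\|\mathscr P_{\mathbb V}\mathcal E_o\|_F^2\le1/(C_s\ell_{NK}^2)\le1/2$. So $h=\mathcal E_o-\mathscr P_{\mathbb V}\mathcal E_o$ lies in $\mathbb V^\perp$ and has $\|h\|_F^2\ge1/2$. Since $\mathscr P_{\mathbb T^\perp}\mathscr A$ vanishes on $\mathbb V$,
$$
\|\mathscr P_{\mathbb T^\perp}\mathscr A(h)\|_F^2=\|\mathscr P_{\mathbb T^\perp}\mathbf A_o\|_F^2\le2^d.
$$
By (3), $\max_ud_u\ge K$. Therefore $\chi_{\mathbb T}K\le2^{d+1}$. Since $q^2/p\le1\le\mu_b$, the second inequality in (5) gives $r\le2^{d+1}c'/\ell_{NK}^2<1$. This is a contradiction. ∎

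### C.2 Cosine Tensors

*Proof of Proposition 4.2.* Formula (7) is even about $m_a$ in each coordinate. Hence
$$
[\mathbf X_0]_{i,t}=\sum_{\omega\in F}e^{\mathrm i\langle\omega,i-m\rangle}\,\hat c_\omega\,e^{\mathrm i\langle\omega,t\rangle}.
$$
Both $\mathbb I$ and $\mathbb K$ contain a translate of the box $B=\prod_a\{0,\dots,b_a-1\}$. The two exponential factors therefore have full rank, and $r=|F|$. Every vector in the column space or the row space is a restriction of some $h=\sum_\omega\xi_\omega e^{\mathrm i\langle\omega,\cdot\rangle}$.

Let $g_-$ and $g_+=\vartheta g_-$ be the extreme eigenvalues of the Gram matrix. Its diagonal entries equal $|B|$, so $g_-\ge|B|/\vartheta$. Translating $B$ only changes the phases of the coefficients $\xi_\omega$. The energy of $h$ on any translate of $B$ thus lies between $g_-\|\xi\|_2^2$ and $g_+\|\xi\|_2^2$.

Each cell contains one translate of $B$ and is covered by $2^d$ translates. This gives $\kappa\le2^d\vartheta$.

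For the coherence, note that $|h|^2\le r\|\xi\|_2^2$ everywhere. The energy of $h$ on $\mathbb K$ is at least $5^{-d}K\|\xi\|_2^2/\vartheta$. Its energy on $\mathbb I$ is at least $2^{-d}N\|\xi\|_2^2/\vartheta$, because there are at least $2^{-d}N/|B|$ cells. This gives $\mu\le5^d\vartheta$. ∎

### C.3 The Converse

*Proof of Theorem 4.4.* The upper bound in (12) follows from
$$
\|\mathbf X_0\|_*=\langle\mathscr A^*(\mathbf U\mathbf V^{\mathsf T}),\mathcal L_0\rangle\le\sqrt{\nu rK/N}\,\|\mathcal L_0\|_1.
$$
For the lower bound, counting unreflected positions gives $d_u\ge\prod_a\min\{u_a,k_a\}$. Hence $\sum_ud_u^{-1}\le\prod_a(k_a+m_a/k_a)\le\Theta N/K$. The Cauchy–Schwarz inequality and (3) then give $\|\mathcal L_0\|_1^2\le(\Theta N/K)\|\mathbf X_0\|_F^2$. It remains to use $\|\mathbf X_0\|_*^2\ge r(\sigma_r/\sigma_1)\|\mathbf X_0\|_F^2$.

Now suppose that $h=0$ minimizes $f$ for some $\lambda$. We test two directions, each with a small step $t>0$.

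In the direction $h=t\operatorname{sgn}\mathcal S_0$, the $\ell_1$ term falls by $t\lambda|\Gamma|$. By (3), the nuclear norm rises by at most $\sqrt K\,\|\mathscr A(h)\|_F\le tK\sqrt{2^d|\Gamma|}$. Thus
$$
\lambda^2|\Gamma|\le2^dK^2.\tag{C.1}
$$
In the direction $h=-t\mathcal L_0$, the nuclear norm falls by $t\|\mathbf X_0\|_*$. Thus
$$
\|\mathbf X_0\|_*\le\lambda Y,\qquad Y=\sum_{u\in\Lambda}|[\mathcal L_0]_u|+\sum_{u\in\Gamma}\operatorname{sgn}([\mathcal S_0]_u)[\mathcal L_0]_u.\tag{C.2}
$$

In both cases of the theorem, $Y$ is a sum of independent terms, with mean $\delta p\|\mathcal L_0\|_1$ and variance at most $p\|\mathcal L_0\|_F^2$. The tensor $\mathcal L_0$ is the zero-offset column of $\mathbf X_0$, so $\|\mathcal L_0\|_\infty\le\sqrt{\mu r/N}\,\|\mathcal L_0\|_F$. Together with $\|\mathcal L_0\|_F^2\le\|\mathcal L_0\|_\infty\|\mathcal L_0\|_1$, this gives $\|\mathcal L_0\|_F^2\le(\mu r/N)\|\mathcal L_0\|_1^2$.

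By Chebyshev's inequality, with the stated probability we have both $|\Gamma|\ge\gamma pN/2$ and $Y\le2\delta p\|\mathcal L_0\|_1$. This event does not depend on $\lambda$. On it, (C.1) and (C.2) give
$$
r_*\le\frac NK\cdot\frac{2^{d+1}K^2}{\gamma pN}\cdot4\delta^2p^2=\frac{2^{d+3}}\gamma\,\delta^2pK,
$$
contrary to the hypothesis. ∎

### C.4 Stable Recovery Bound

*Proof of Corollary 4.7.* Put $h=\widehat{\mathcal L}-\mathcal L_0$ and $e=\widehat{\mathcal S}-\mathcal S_0+\mathscr P_\Omega h$. Both $(\widehat{\mathcal L},\widehat{\mathcal S})$ and $(\mathcal L_0,\mathcal S_0)$ are feasible. So $e$ is supported on $\Omega$ and $\|e\|_F\le2\varepsilon$.

Optimality gives $f(h)\le f(0)+\lambda\|e\|_1$. By (10),
$$
\frac{\delta p}4\|h\|_1\le\|e\|_1\le2\sqrt{|\Omega|}\,\varepsilon.
$$
This is the first bound. The second follows from $\|\widehat{\mathcal S}-\mathcal S_0\|_1\le\|h\|_1+\|e\|_1$. ∎
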